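# Random Initialization Suffices: Fast Global Convergence of Scaled Gradient Descent for Matrix Sensing and Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD) recovers a low-rank matrix from few linear measurements at a rate that does not depend on the condition number $\kappa$. Existing recovery guarantees start from a spectral estimate or add damping to the preconditioner. The behavior of the original algorithm from a random start has been studied for the population loss, where the whole matrix is observed, and the finite-sample problem was left open.

In this paper, we prove that unmodified ScaledGD converges globally for both matrix sensing and matrix completion. The target is an $m\times n$ matrix of rank $d$, with $m\le n$, and the factors start from random orthonormal frames of large scale. With step size of order $1/\log n$, ScaledGD reaches relative accuracy $\varepsilon$ in $O(\log n\cdot\log\frac{n\kappa}{\varepsilon})$ iterations. It suffices to have $n\kappa^2\,\mathrm{poly}(d,\log n)$ Gaussian measurements, or $n\mu^2\kappa^2\,\mathrm{poly}(d,\log n)$ random entries of a $\mu$-incoherent matrix. No damping, projection, regularization or sample splitting is used. The sensing result holds for every operator with a sufficiently small restricted isometry constant.

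## 1 Introduction

Low-rank matrix recovery asks for a matrix $M\in\mathbb R^{m\times n}$ of rank $d$, given linear measurements $y=\mathcal A(M)$. Its two standard instances are matrix sensing, where $\mathcal A$ has the restricted isometry property (RIP), and matrix completion, where $\mathcal A$ reveals random entries. The scalable formulation is the non-convex problem

$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}} f(U,V):=\tfrac12\|\mathcal A(UV^\top)-y\|_2^2. \tag{1}$$

Gradient descent on (1) slows down as the condition number $\kappa$ of $M$ grows. ScaledGD removes this dependence with two $d\times d$ preconditioners, provided that it starts near a solution [Tong et al., 2021]. Jia et al. [2023] studied ScaledGD from a random start that need not be small. They treated the population loss, where $\mathcal A$ is the identity, and named sensing and completion as the next problems.

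Three difficulties arise. First, a random start has correlation only about $m^{-1/2}$ with $M$, and the sampling error is much larger than this. Second, nothing in the algorithm visibly keeps the preconditioners away from singularity. Third, the iterates pass up to $d$ saddle regions, and each one amplifies perturbations polynomially in $m$. This leads to the question: *does ScaledGD, exactly as defined, recover $M$ quickly from a random start and a nearly linear number of measurements?*

We show that it does. Our contributions are as follows.

1. For matrix sensing, we prove global linear convergence under an RIP constant of order $1/\kappa$, up to powers of the rank and of logarithms. The dependence on $\kappa$ is the same as in the known guarantees for ScaledGD with spectral initialization.
2. For matrix completion, we prove the same convergence from a single sample of entries, without projecting onto incoherent matrices. To our knowledge, this is the first guarantee for a randomly initialized, unregularized factored method that completes rectangular matrices of general rank in polylogarithmically many iterations.
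3. We give one argument for both models. It shows that the sampling error is small *relative to the signal in every direction*, and that ScaledGD tolerates all errors of this kind.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 derives them from seven lemmas. Section 5 concludes. The lemmas are proved in the supplementary material.

## 2 Related work

### 2.1 Scaled gradient descent

ScaledGD [Mishra and Sepulchre, 2016, Tong et al., 2021] is the iteration

$$\begin{aligned}U_{k+1}&=U_k-\eta\,\nabla_Uf(U_k,V_k)\,(V_k^\top V_k)^{-1},\\ V_{k+1}&=V_k-\eta\,\nabla_Vf(U_k,V_k)\,(U_k^\top U_k)^{-1}.\end{aligned}\tag{2}$$

From a spectral initialization, Tong et al. [2021] proved linear convergence for sensing with $O(nd^2\kappa^2)$ Gaussian measurements. Li and Huang [2026] reduced this to $O(nd\kappa^2)$. For completion, Tong et al. analyze a projected variant, with sample size growing as $\kappa^4$. Liu et al. [2025] give a local theory for the alternating variant and leave its global convergence open.

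Xu et al. [2023] obtain polylogarithmic iteration counts from a small random start. Their result concerns positive semidefinite sensing and a damped preconditioner, whose parameter is tuned to the spectrum of $M$. The global analyses of Jia et al. [2023] and Li et al. [2024] concern the population loss, the latter with an initialization sketched from $M$. Our proofs do not use these results.

### 2.2 Recovery from random initialization

Gradient descent from a small random start solves sensing [Stöger and Soltanolkotabi, 2021, Soltanolkotabi et al., 2023] and positive semidefinite completion [Ma and Fattahi, 2024], with iteration counts polynomial in $\kappa$. Logarithmic counts are known for several rank-one problems [Chen et al., 2019, Lee and Stöger, 2023, Kim and Chung, 2023]. Methods with dedicated initializations need fewer samples than we do; see Cai et al. [2026].

Several of our tools have precedents. Chen et al. [2019] use sign symmetry to control small correlations. Ye and Du [2021] split the factors into symmetric and antisymmetric parts. Our leave-one-out sequences follow Ma et al. [2020] and Chen et al. [2020], and auxiliary sequences indexed by a net appear in Stöger and Zhu [2025].

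## 3 Main results

Let $M=U_\star\Sigma V_\star^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_d>0$ and $\kappa=\sigma_1/\sigma_d$. Assume $3\le m\le n$. We write $\|\cdot\|$ for the operator norm.

Draw independent standard Gaussian matrices $\Gamma_U\in\mathbb R^{m\times d}$ and $\Gamma_V\in\mathbb R^{n\times d}$. Orthonormalize them and multiply by a deterministic scale $\alpha$:

$$U_0=\alpha\,\Gamma_U(\Gamma_U^\top\Gamma_U)^{-1/2},\qquad V_0=\alpha\,\Gamma_V(\Gamma_V^\top\Gamma_V)^{-1/2},\qquad \alpha^2\ge\sigma_1. \tag{3}$$

For a failure probability $\zeta\in(0,1)$, put

$$\ell=\log\frac{n\alpha^2}{\sigma_d},\qquad \beta=\frac{d\,\ell}{\eta\,\zeta}. \tag{4}$$

The scale enters only through a logarithm, so a crude upper bound on $\|M\|$ is enough. Below, $c_0$ and $a_0$ are positive absolute constants.

### 3.1 Global convergence for matrix sensing

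The operator $\mathcal A$ has rank-$2d$ RIP with constant $\delta$ if $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ for every $X$ of rank at most $2d$.

**Theorem 1** (Matrix sensing). *Let $0<\eta\le c_0/\log n$ and $m\ge\beta^{a_0}$. Let $\mathcal A$ have rank-$2d$ RIP with constant $\delta\le\kappa^{-1}\beta^{-a_0}$. With probability at least $1-\zeta$ over the initialization (3), all iterates of (2) are well defined and*

$$\|U_kV_k^\top-M\|_F\le n\kappa\alpha^2\,(1-\eta/2)^k\qquad\text{for all }k\ge0. \tag{5}$$

A normalized Gaussian operator has this RIP with high probability once there are $O(nd/\delta^2)$ measurements [Candès and Plan, 2011]. Hence $n\kappa^2\beta^{O(1)}$ measurements suffice.

The case $\delta=0$ is the population loss. Even there, some condition on the dimension is necessary. For $m=n=d=1$, the product $x_k=U_kV_k$ obeys $x_{k+1}=((1-\eta)x_k+\eta M)^2/x_k$, so it never changes sign.

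### 3.2 Global convergence for matrix completion

Let $\Omega$ contain each entry independently with probability $p$, and let $\mathcal A(X)=p^{-1/2}(X_{ij})_{(i,j)\in\Omega}$. Call $M$ *$\mu$-incoherent* if every row of $U_\star$ and $V_\star$ has squared norm at most $\mu d/n$. In this normalization $\mu\ge n/m$.

**Theorem 2** (Matrix completion). *Let $M$ be $\mu$-incoherent, let $0<\eta\le c_0/\log n$, and suppose that*

$$p\ge \mu^2\kappa^2\beta^{a_0}/n .$$

*With probability at least $1-\zeta$ over $\Omega$ and an independent initialization (3), all iterates of (2) are well defined and satisfy (5).*

Take $\eta=c_0/\log n$ and $\alpha^2\le n^{O(1)}\sigma_1$. Both theorems then give error $\varepsilon\sigma_d$ after $O(\log n\cdot\log\frac{n\kappa}{\varepsilon})$ iterations. If the stated sample sizes are at most $mn$, then $\kappa\le\sqrt n$, and the count is $O(\log n\cdot\log\frac n\varepsilon)$. By Lemma 7, the step size may also be raised to $1/2$ after $O(\ell/\eta)$ iterations, and then $O(\log\frac1\varepsilon)$ further iterations suffice.

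### 3.3 Why does a large initialization help?

Consider first the population loss. Each step multiplies the part of $U_k$ orthogonal to $U_\star$ by $1-\eta$. At a random start this part is almost all of $U_0$, so

$$U_k^\top U_k\approx U_k^\top U_\star U_\star^\top U_k+\alpha^2(1-\eta)^{2k}I .$$

A large initialization therefore supplies a damping term that decreases geometrically. Lemma 4 shows that the signal Gram matrix and the damping together stay above $\Sigma/O(\log n)$. The effective step is thus $O(\eta\log n)$ at every scale, which explains our step size.

Sampling adds an error of relative size about $\delta\kappa$, which can far exceed the initial correlation. However, (2) commutes with the change of variables $(U,V)\mapsto(UR,VR)$ for orthogonal $R$. If the signal vanishes in a direction $b\in\mathbb R^d$, the reflection $R=I-2bb^\top$ fixes the signal and reverses the error in that direction. This component of the error therefore has mean zero over the initialization. Lemma 3 makes the observation quantitative.

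## 4 Theoretical analysis

### 4.1 Signal and bulk

Let $\mathcal E=\mathcal A^*\mathcal A-\mathrm{Id}$. In completion, $\mathcal E(X)=\Xi\circ X$ is the entrywise product with $\Xi_{ij}=p^{-1}1_{(i,j)\in\Omega}-1$. In that model we *define* $\delta=\beta^{a_1}\mu/\sqrt{np}$, where the absolute constant $a_1$ is fixed in the proof of Lemma 2. The hypothesis of Theorem 2 also implies $m\ge\beta^{a_0}$. Set

$$L=1000\log n,\quad K=\lceil20\ell/\eta\rceil,\quad \gamma=\frac{\eta}{1-\eta},\quad \nu=m^{-1/2},\quad \rho=\delta\kappa+\nu .$$

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$. We write $x\prec y$ if $x\le\beta^ay$ for an absolute constant $a$ that does not depend on $a_0$. In particular $d,L,K\prec1$.

The constant $c_0$ is chosen so that $\gamma L\le1/100$ and $\beta$ exceeds any absolute constant we need. The exponent $a_0$ is chosen last, so that $\rho^{1/2}$ is smaller than every power of $1/\beta$ that occurs below.

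Define

$$\tau_k=\alpha^{-2}(1+\gamma)^{2k},\quad h_k=\gamma\tau_k,\quad \omega_k=(I+\tau_k\Sigma)^{1/2},\quad r_k=(1+\tau_k\sigma_d)^{1/2}.$$

Split the rescaled factors into a *signal* $(A_k,B_k)$ and a *bulk* $(C_k,D_k)$:

$$\sqrt{\tau_k}\,U_k=U_\star A_k+C_k,\qquad \sqrt{\tau_k}\,V_k=V_\star B_k+D_k,\qquad U_\star^\top C_k=V_\star^\top D_k=0. \tag{6}$$

We often omit the index and mark the next iterate by $+$. Put $\mathcal U=[U_\star\ C]$, $\mathcal V=[V_\star\ D]$ and $\Theta=AB^\top-\tau\Sigma$. Then

$$\Delta:=\tau(UV^\top-M)=\mathcal U\begin{bmatrix}\Theta&A\\B^\top&I\end{bmatrix}\mathcal V^\top. \tag{7}$$

With $S_U=A^\top A+C^\top C$ and $S_V=B^\top B+D^\top D$, let

$$F=\gamma\,\mathcal E(\Delta)(V_\star B+D)S_V^{-1},\qquad G=\gamma\,\mathcal E(\Delta)^\top(U_\star A+C)S_U^{-1}. \tag{8}$$

Let $\psi(A)=A(I+A^\top A)^{-1}$. Substituting (6) into (2) gives the exact recursions

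$$C_+=C-(I-U_\star U_\star^\top)F,\qquad D_+=D-(I-V_\star V_\star^\top)G, \tag{9}$$

$$A_+=A+h\Sigma\psi(B)+\omega e^A,\qquad B_+=B+h\Sigma\psi(A)+\omega e^B. \tag{10}$$

Here

$$e^A=-\omega^{-1}h\Sigma\psi(B)\,(D^\top D-I)\,S_V^{-1}-\omega^{-1}U_\star^\top F, \tag{11}$$

and $e^B$ is defined symmetrically. Let $e$ denote $e^A$ stacked on $e^B$.

A sequence $w=(A_l,B_l)_{l\le k}$ of pairs of $d\times d$ matrices is an *admissible path* if $\|A_0\|,\|B_0\|\le\beta\nu$ and, for all $l\le k$ and $Z\in\{A_l,B_l\}$,

$$\beta^{-1}\omega_l^2\preceq I+ZZ^\top\preceq\beta\omega_l^2,\qquad \|\Theta_l\|\le\beta^2\kappa r_l. \tag{12}$$

For a unit vector $b\in\mathbb R^d$, the size of the path in direction $b$ is

$$\|w\|_b=\max_{l\le k}\big(\|\omega_l^{-1}A_lb\|+\|\omega_l^{-1}B_lb\|\big).$$

**Lemma 1** (Initialization). *With probability at least $1-\zeta/4$, we have $\|A_0\|,\|B_0\|\le\beta\nu$ and $\sigma_{\min}(A_0+B_0)\ge\nu/\beta$. Moreover,*

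$$C_0=O_1(I-A_0^\top A_0)^{1/2},\qquad D_0=O_2(I-B_0^\top B_0)^{1/2}, \tag{13}$$

*where $O=(O_1,O_2)$ is a pair of independent uniform orthonormal $d$-frames in the orthogonal complements of $U_\star$ and $V_\star$.*

### 4.2 The sampling error

We treat the signal as an external input. Given $O$ and any admissible path $w$, which need not satisfy (10), equations (13) and (9) generate a *driven bulk*. Equation (11) then defines $e_k(w,O)$. All unstable directions belong to the signal, so the driven bulk depends stably on its inputs.

Call $(C,D)$ *regular* if

$$\|C^\top C-I\|\le\tfrac12,\qquad\|D^\top D-I\|\le\tfrac12. \tag{14}$$

In completion we require more. Let $\lambda=\sqrt{\beta\mu/n}$, and let $x_i^\top$ and $y_j^\top$ be the rows of $\mathcal U$ and $\mathcal V$. Regularity then also means that, for all $i,j$,

$$\|\Xi\|\lambda^2\le\delta,\quad \|x_i\|,\|y_j\|\le\lambda,\quad \Big\|\sum_{j'}\Xi_{ij'}y_{j'}y_{j'}^\top\Big\|\le\delta,\quad \Big\|\sum_{i'}\Xi_{i'j}x_{i'}x_{i'}^\top\Big\|\le\delta. \tag{15}$$

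Call $O$ *good* if, for every $k\le K$ and every admissible path up to time $k$, the driven bulk is regular up to time $k$.

**Lemma 2** (Regularity). *In sensing, every $O$ is good. In completion, $O$ is good with probability at least $1-\zeta/4$ over $(O,\Omega)$.*

**Lemma 3** (Relative error bound). *Outside an event of probability $\zeta/4$, the following holds. If $O$ is good, then for every $k\le K$, every admissible path $w$ up to time $k$, and every unit vector $b$,*

$$\|e_k(w,O)\|\prec\rho/r_k,\qquad \|e_k(w,O)\,b\|\prec\rho\,(\nu+\|w\|_b). \tag{16}$$

The bound is uniform in $w$, so it applies to the path that the algorithm itself generates.

### 4.3 Convergence of the signal

Put $P=(A+B)/2$ and $Q=(A-B)/2$, and define

$$J=(I+PP^\top)^{-1},\qquad H=J^{1/2}\Sigma J^{1/2},\qquad \bar P=J^{1/2}P,\qquad\bar Q=J^{1/2}Q .$$

Note that $\bar P\bar P^\top=I-J$, so $\|\bar P\|\le1$. The next lemma handles all saddle regions at once and needs no gaps between the singular values.

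**Lemma 4** (Symmetric part). *Let $k\le K$, $\|P_0\|\le1$ and $\sigma_{\min}(P_0)\ge1/n$. Suppose that, for $l<k$,*

$$P_{l+1}=P_l+h_l\Sigma\psi(P_l)+J_l^{-1/2}N_l\bar P_l,\qquad\|N_l\|\le\rho^{1/2}. \tag{17}$$

*Then for all $j\le l\le k$ and all $b$,*

$$\|\bar P_jb\|^2\le2(K+1)\|\bar P_lb\|^2,\qquad \tau_l\|H_l\|\le L,\qquad \frac{\omega_l^2}{2L}\preceq I+P_lP_l^\top\preceq5L\,\omega_l^2. \tag{18}$$

The antisymmetric part is governed by the derivative of $\psi$ at $P$, which is

$$\psi'_P[Q]=J^{1/2}\big(\bar Q-(\bar P\bar Q^\top+\bar Q\bar P^\top)\bar P\big). \tag{19}$$

A step-by-step norm bound would allow exponential growth. A Lyapunov function shows that the total amplification is polynomial in $\beta$.

**Lemma 5** (Antisymmetric part). *Under the hypotheses of Lemma 4, suppose that*

$$Z_{l+1}=Z_l-h_l\Sigma\psi'_{P_l}[Z_l]+\omega_lz_l\qquad(l<k).$$

*Then $\max_{l\le k}\|\omega_l^{-1}Z_l\|\prec\|Z_0\|+\max_{l<k}\|z_l\|$.*

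**Lemma 6** (The path stays admissible). *Suppose that the bounds of Lemma 1 hold, that $O$ is good, and that (16) holds. Then ScaledGD is well defined up to time $K$, and its signal path up to time $K$ is admissible.*

### 4.4 The entire iteration process

**Lemma 7** (Local step). *Assume the setting of Theorem 1, or that of Theorem 2 with some $O$ good. If $\|UV^\top-M\|_F\le\sigma_dn^{-18}$, then one step of (2) with any step size $\eta'\in[1/n,1/2]$ is well defined, and it multiplies this error by at most $1-\eta'/2$.*

**Proof of Theorems 1 and 2.** By Lemmas 1–3, the hypotheses of Lemma 6 hold with probability at least $1-\zeta$. The signal is then admissible and the bulk is regular up to time $K$. Since $\|\omega_k\|\le\sqrt\kappa\,r_k$, equations (7) and (12) give $\|\Delta_k\|_F\prec\kappa r_k$. Also $r_k/\tau_k\le2\alpha^2(1-\eta)^k$ and $n\ge\beta^{a_0}$. Therefore

$$\|U_kV_k^\top-M\|_F\le n\kappa\alpha^2(1-\eta)^k\qquad(k\le K).$$

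At $k=K$ the right side is at most $\sigma_de^{2\ell}e^{-20\ell}\le\sigma_dn^{-18}$. Since $\eta\ge1/\beta\ge1/n$, Lemma 7 gives (5) for all later $k$. ∎

## 5 Conclusion

Unmodified ScaledGD, started from large random orthonormal factors, solves rectangular matrix sensing and matrix completion in polylogarithmically many iterations. The bulk of the initialization damps the preconditioner, and its rotational symmetry protects weak signal directions from the sampling error.

**Limitations.** We assume exact measurements and a known rank. The sample size is polynomial in $d$, $\ell$ and $1/\zeta$, with an exponent that we have not optimized. The proof uses the orthonormalization in (3), so it does not cover raw Gaussian factors. It also does not cover alternating updates, or a step size that is independent of $n$ from the start.

# Supplementary material

We use three standard facts.

- **Smallest singular value** [Sankar et al., 2006]. If $\Gamma$ is a standard Gaussian $d\times d$ matrix and $Z$ is fixed, then $\Pr(\sigma_{\min}(\Gamma+Z)\le t)\le2.35\sqrt d\,t$.
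- **Concentration** [Meckes, 2019, Theorem 5.17]. Let $\varphi$ be a function of independent Haar elements of special orthogonal groups of dimension at least $s$, and let it be 1-Lipschitz in the Frobenius norm. Then $\Pr(|\varphi-\mathbb E\varphi|>t)\le2e^{-c(s-2)t^2}$ for an absolute $c>0$. Taking the first $d$ columns, this applies to functions of $O$ with $s=m-d$.
- **Matrix Bernstein** [Tropp, 2012]. Let $X_j$ be independent centered matrices of size at most $n\times n$. Suppose $\|X_j\|\le u$, and let $v$ bound both $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$. Then $\|\sum X_j\|\lesssim\sqrt{vt}+ut$ with probability at least $1-2ne^{-t}$.

On matrices of rank at most $2d$, the operator, Frobenius and nuclear norms agree up to $\prec$.

## A Proof of Lemma 1

We have $\mathbb E(\|A_0\|_F^2+\|B_0\|_F^2)\le2d^2\nu^2$. Markov's inequality gives the upper bounds, except with probability $\zeta/8$.

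The matrix $\Gamma=U_\star^\top\Gamma_U$ is standard Gaussian and independent of $B_0$. Also $\mathbb E\|\nu^2\Gamma_U^\top\Gamma_U-I\|_F^2\le2d^2\nu^2$. By Markov's inequality again, $\|A_0-\nu\Gamma\|\prec\nu^2$, except with probability $\zeta/16$.

The first fact gives $\sigma_{\min}(\nu\Gamma+B_0)\ge\nu\zeta/(40\sqrt d)$, except with probability $\zeta/16$. Together these prove the lower bound.

Finally, (13) is the polar decomposition of $C_0$ and $D_0$. The frames are uniform because the laws of $C_0$ and $D_0$ are invariant under rotations of the complements. ∎

## B One-step estimates for the bulk

On admissible paths up to time $k$, use the metric

$$\operatorname{dist}(w,w')=\max_{l\le k}\Big(\|\omega_l^{-1}(A_l-A_l')\|_F+\|\omega_l^{-1}(B_l-B_l')\|_F+\frac{\|\Theta_l-\Theta_l'\|_F}{\kappa r_l}\Big).$$

These paths embed isometrically in a ball of radius $\prec1$ in a normed space of dimension $3d^2(k+1)$. Hence they contain a $1/n$-net $\mathcal N_k$ with $\log|\mathcal N_k|\prec1$.

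Fix a time, and consider states $(A,B,C,D)$ that satisfy (12) and (14). Let $\mathsf d$ be the distance between two such states: the bracket above plus $\|C-C'\|_F+\|D-D'\|_F$. Call a matrix function of the state *tame* if its norm and its Lipschitz constant are both $\prec1$. Sums and products of tame functions are tame. So is the inverse of a tame function, provided that the inverse has norm $\prec1$.

With $\tilde B=\omega^{-1}B$ and $W=(D^\top D)^{-1}$, we have

$$\omega BS_V^{-1}=(\omega^{-2}+\tilde BW\tilde B^\top)^{-1}\tilde BW .$$

The inverse has norm at most $2\beta$ by (12). So $\omega BS_V^{-1}$ is tame. The case $W=I$ shows that $\omega\psi(B)$ is tame, and hence so is $\omega^{-1}h\Sigma\psi(B)$.

Since $B$ is square, (12) also gives $\|S_V^{-1}\|\le2\beta/r^2$. The identity

$$S_V^{-1}-S_V'^{-1}=S_V^{-1}\big[B^\top(B'-B)+(B'-B)^\top B'+D'^\top D'-D^\top D\big]S_V'^{-1},$$

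together with $\|\omega BS_V^{-1}\|\prec1$ at both states, shows that $r^2S_V^{-1}$ is tame. The same statements hold for $A$ and $S_U$.

The middle matrix in (7), divided by $\kappa r$, is tame, and $\|r\omega^{-1}\|\le1$. Therefore

$$F=\kappa\,\mathcal E(\mathcal UT_1\mathcal V^\top)\,\mathcal VT_2,\qquad G=\kappa\,\mathcal E(\mathcal UT_1\mathcal V^\top)^\top\mathcal UT_3, \tag{20}$$

with $T_1,T_2,T_3$ tame.

**Claim.** *Take two states as above, the unprimed one regular. In completion, suppose also that the rows of $\mathcal U'$ and $\mathcal V'$ have norm at most $2\lambda$. Then*

$$\|F\|_F+\|G\|_F\prec\delta\kappa,\qquad\|F-F'\|_F+\|G-G'\|_F\prec\delta\kappa\,\mathsf d. \tag{21}$$

*Proof.* In sensing, polarization gives $|\langle\mathcal E(X),X'\rangle|\le\delta$ for rank-one $X,X'$ of unit norm. Hence $\|\mathcal E(X)\|\le\delta\|X\|_*$ for all $X$. Changing the factors in (20) one at a time proves (21).

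In completion, let $\mathcal T(X,Y,W)=(\Xi\circ XY^\top)W$. In this paragraph subscripts denote rows, and $\|\cdot\|_{2,\infty}$ is the largest row norm. For any $Z$,

$$\langle Z,\mathcal T(X,Y,W)\rangle=\sum_{i,j}\Xi_{ij}\langle X_i\otimes Z_i,\,Y_j\otimes W_j\rangle .$$

As in Bhojanapalli and Jain [2014], it follows that

$$\|\mathcal T(X,Y,W)\|_F\le\|\Xi\|\,\|X\|_{2,\infty}\min\{\|Y\|_{2,\infty}\|W\|_F,\ \|Y\|_F\|W\|_{2,\infty}\}. \tag{22}$$

Row $i$ of $\mathcal T(X,\mathcal V,\mathcal V)$ equals $X_i\sum_j\Xi_{ij}y_jy_j^\top$. By (15),

$$\|\mathcal T(X,\mathcal V,\mathcal V)_i\|\le\delta\|X_i\|. \tag{23}$$

This bounds $F$. For the difference, put $X=\mathcal UT_1$ and $X'=\mathcal U'T_1'$, and write

$$\mathcal T(X,\mathcal V,\mathcal V)-\mathcal T(X',\mathcal V',\mathcal V')=\mathcal T(X-X',\mathcal V,\mathcal V)+\mathcal T(X',\mathcal V-\mathcal V',\mathcal V)+\mathcal T(X',\mathcal V',\mathcal V-\mathcal V').$$

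Apply (23) to the first term and (22) to the other two, and use the tameness of $T_2$. The argument for $G$ is symmetric. ∎

## C Proof of Lemma 2

Suppose that a driven bulk is regular at all times before $k$. By (9) and (21), $\|C_k-C_0\|+\|D_k-D_0\|\prec\rho$. By (13),

$$\|C_k^\top C_k-I\|+\|D_k^\top D_k-I\|\prec\rho. \tag{24}$$

So (14) holds at time $k$. By induction, this settles the sensing case.

For completion, we first fix three events. Put $\delta_0=\mu/\sqrt{np}$.

1. All entries of $O_1$ and $O_2$ are $\lesssim\sqrt{(\log n)/m}$ in absolute value. Since $1/m\le\mu/n$, the rows of $\mathcal U_0$ and $\mathcal V_0$ then have norm at most $\lambda/2$.
2. We have $\|\Xi\|\prec\sqrt{n/p}$, and hence $\|\Xi\|\lambda^2\prec\delta_0$.
3. For $k\le K$, $w'\in\mathcal N_k$ and a row index $i$, let $(C',D')$ be the bulk driven by $w'$ with row $i$ of $\Xi$ set to zero. Freeze this sequence if (14) fails. Let $y_j'^\top$ be the rows of $\mathcal V_k'$. Whenever all of them have norm at most $2\lambda$,
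$$\Big\|\sum_j\Xi_{ij}y_j'y_j'^\top\Big\|\prec\delta_0 .$$
The same holds with rows and columns exchanged.

The first event follows from concentration, and the second from matrix Bernstein. For the third, the vectors $y_j'$ are independent of row $i$ of $\Xi$. Apply matrix Bernstein conditionally on them, with $v=16n\lambda^4/p$ and $u=4\lambda^2/p$. A choice of $t\prec1$ covers the union over $k$, $w'$ and $i$.

The three events hold together with probability at least $1-\zeta/4$. Their exponents do not depend on $a_1$. Fix $a_1$ so that both bounds by $\delta_0$ are at most $\delta/4$.

Now let $w$ be admissible up to time $k$, with its bulk regular before time $k$. We verify (15) at time $k$.

*Row norms.* By (20), (21) and (23), each row of $F$ and of $U_\star U_\star^\top F$ has norm $\prec\delta\kappa\lambda$ at each earlier time. The same holds for $G$. Summing over at most $K$ steps, the rows of $\mathcal U_k$ and $\mathcal V_k$ have norm at most $\lambda$.

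*Weighted sums.* Choose $w'\in\mathcal N_k$ within $1/n$ of $w$, fix $i$, and take $(C',D')$ from the third event. Put

$$t_l=\|C_l-C_l'\|_F+\|D_l-D_l'\|_F .$$

By (13), $t_0\lesssim1/n$, so $t_0\le\lambda/2$.

Suppose $t_l\le\lambda$ for some $l<k$. The sampling hypothesis gives $\lambda^2\le\beta^{1-a_0}$. So by (24), the primed state satisfies (14), and its rows have norm at most $2\lambda$. We compare the two updates in two stages.

First, set row $i$ of $\Xi$ to zero at the unprimed state. This deletes one row of $F$, of norm $\prec\delta\kappa\lambda$. It changes $G$ by $\prec\kappa\|\Xi\|\lambda^3\le\delta\kappa\lambda$ in Frobenius norm.

Second, move to the primed state. The modified $\Xi$ satisfies (15) at the unprimed state with $2\delta$ in place of $\delta$, because $\|\Xi_{ij}x_ix_i^\top\|\le\|\Xi\|\lambda^2$. So (21) bounds this change by $\prec\delta\kappa\lambda$ as well.

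Thus $t_{l+1}-t_l\prec\delta\kappa\lambda$, and by induction $t_k\le\lambda$. By Cauchy–Schwarz,

$$\Big\|\sum_j\Xi_{ij}y_jy_j^\top\Big\|\le\frac\delta4+3\lambda\|\Xi\|\,t_k\le\delta .$$

Columns are treated in the same way. The argument includes $k=0$, so the induction is complete. ∎

## D Proof of Lemma 3

Condition on $\mathcal E$ and fix $k$. We may assume that some $O$ is good.

*Lipschitz bound.* Take admissible paths $w,w'$ and good $O,O'$. Put $\mathsf D=\operatorname{dist}(w,w')+\|O-O'\|_F$. By (13), the two bulks start within $\lesssim\mathsf D$ of each other. By (21) and the discrete Gronwall inequality, they stay within $\lesssim\mathsf D$.

Applying (21) again, $F_l$, $G_l$ and $\tilde D=D_k-D_0$ have norm and Lipschitz constant $\prec\rho$ as functions of $(w,O)$. The same is then true of

$$D_k^\top D_k-I=-B_0^\top B_0+D_0^\top\tilde D+\tilde D^\top D_0+\tilde D^\top\tilde D ,$$

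and of $C_k^\top C_k-I$. The remaining factors in (11) are tame, so $e_k$ has Lipschitz constant $\prec\rho$. The bounds $\|S_V^{-1}\|\prec r^{-2}$ and $\|\omega^{-1}\|=r^{-1}$ give the first part of (16).

*Symmetry.* An orthogonal $d\times d$ matrix $R$ acts on paths and frames by right multiplication. This action preserves distances, admissibility and goodness. Equations (8), (9), (11) and (13) give

$$e_k(wR,OR)=e_k(w,O)R. \tag{25}$$

Extend each entry of $e_k$ to all pairs of an admissible $w$ and an arbitrary $O$, without increasing its Lipschitz constant (McShane extension). Then replace $e_k$ by the Haar average $\int e_k(wR,OR)R^\top dR$. The result is unchanged for good $O$. It satisfies (25) everywhere, and its Lipschitz constant is $\prec\rho$.

*The mean.* Let $\bar e(w)=\mathbb E_Oe_k(w,O)$. Since $OR$ has the same law as $O$, we have $\bar e(wR)=\bar e(w)R$.

Take $R=I-2bb^\top$. This leaves each $\Theta_l$ unchanged, so $\operatorname{dist}(w,wR)=2\|w\|_b$. Hence

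$$2\|\bar e(w)b\|=\|\bar e(w)-\bar e(wR)\|_F\prec\rho\|w\|_b .$$

*The fluctuation.* Apply concentration to each entry of $e_k(w,\cdot)$, for all $k\le K$ and $w\in\mathcal N_k$. The logarithm of the number of these functions is $\prec1$. So, except with probability $\zeta/4$,

$$\|e_k(w,O)-\bar e(w)\|\prec\rho\nu$$

on the nets. Since $1/n\le\nu$, the Lipschitz bound extends this to all admissible $w$. Adding the mean proves (16). ∎

## E Proof of Lemma 4

Write (17) as $P_+=J^{-1/2}\Phi\bar P$, where $\Phi=\Phi_0+N$ and $\Phi_0=I+hH$.

**The first bound.** Since $J^{-1/2}\succeq I$ and $\Phi_0\succeq I$, we have $\|P_+b\|\ge(1-\|N\|)\|\bar Pb\|$. In particular, every $P_l$ is invertible. Let

$$\mathcal G=(\bar P^\top\bar P)^{-1}=I+(P^\top P)^{-1}.$$

Then $\mathcal G_+\preceq I+(1-\|N\|)^{-2}\mathcal G$. Iterating gives $\mathcal G_l\preceq2(\mathcal G_j+KI)\preceq2(K+1)\mathcal G_j$, which is the first bound. It also gives $\|\mathcal G_l\|\le n^3$.

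**A one-step inequality.** Let $s>0$, and suppose $hs\le1/100$ and $h\|H\|\le1/100$. Put $\theta=(1+hs)^{-1}$, $u=H-sI$ and $g=\bar P\bar P^\top$. Then

$$J^{1/2}(\Sigma-sI)J^{1/2}=u+sg,\qquad \Phi_0^{-1}=\theta(I-hu\Phi_0^{-1}).$$

Since $u$ commutes with $\Phi_0$,

$$\Phi_0^{-1}u\Phi_0^{-1}-\theta^2u=-h\theta u^2\Phi_0^{-1}(\Phi_0^{-1}+\theta I)\preceq-hu^2 .$$

Young's inequality and $0\preceq g\preceq I$ give

$$s\,\Phi_0^{-1}g\Phi_0^{-1}\preceq s\theta^2(1+2hs)g+s\Big(1+\frac1{2hs}\Big)h^2u^2\preceq s\theta^2g+2hs^2g+hu^2 .$$

Adding the two inequalities,

$$\Phi_0^{-1}(u+sg)\Phi_0^{-1}\preceq\theta^2(u+sg)+2hs^2g. \tag{26}$$

Suppose also that $\|H\|\le200s$, so that $\|u+sg\|\le200s$. Replacing the left side of (26) by $\Phi^{-1}(u+sg)\Phi^{-\top}$ then costs at most $\iota sI$, where $\iota=10^3\rho^{1/2}$.

Define

$$\mathcal K(s)=P^{-1}(\Sigma-sI)P^{-\top}=\bar P^{-1}(u+sg)\bar P^{-\top}.$$

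Multiply the perturbed inequality by $\bar P^{-1}$ on the left and $\bar P^{-\top}$ on the right. This sends $g$ to $I$, and it sends $I$ to $I+P^{-1}P^{-\top}$. The last term is absorbed by decreasing $s$. So if $\iota\le hs$,

$$\mathcal K_+(s)\preceq\theta^2\,\mathcal K\big((1-2\iota)s\big)+3hs^2I. \tag{27}$$

**The second bound.** We use induction on $l$. Let $k_0=\lceil1/\eta\rceil$, so that $\tau_{i+k_0}\le10\tau_i$. For $l\le k_0$ we have $\tau_l\|H_l\|\le10\tau_0\sigma_1\le10$.

For $l>k_0$, put $j=l-k_0$ and

$$s_l=\frac{L}{10\tau_l},\qquad s_i=(1-2\iota)^{l-i}s_l\in[s_l/2,\,s_l]\quad(j\le i\le l).$$

For $j\le i<l$, these definitions and the induction hypothesis give

$$h_i\|H_i\|\le\tfrac1{100},\qquad \|H_i\|\le100s_l\le200s_{i+1},\qquad \iota\le\frac{\eta L}{200}\le h_is_{i+1}\le\tfrac1{100}.$$

So (27) applies at step $i$ with $s=s_{i+1}$. Let $t_i=\lambda_{\max}(\mathcal K_i(s_i))$. Since $1-\theta^2\ge\frac32hs$, we obtain

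$$t_{i+1}-2s_l\le\theta_i^2\,(t_i-2s_l),\qquad\theta_i^2\le e^{-\eta L/200}.$$

At the start, $t_j\le\|H_j\|\|\mathcal G_j\|\le100n^3s_l$. The product of the $k_0$ factors $\theta_i^2$ is at most $e^{-L/200}=n^{-5}$. Hence $t_l\le3s_l$.

This means $\Sigma\preceq s_lI+3s_lP_lP_l^\top$. Therefore $\|H_l\|\le3s_l\le L/\tau_l$.

**The third bound.** The second bound says $\tau\Sigma\preceq L(I+PP^\top)$, which gives the lower estimate. For the upper estimate, we show by induction that $\|\omega_l^{-1}P_l\|\le2\sqrt L$.

We have $\|\omega_l^{-1}\Sigma^{1/2}\|\le\tau_l^{-1/2}$ and $\|\Sigma^{1/2}\psi(P_i)\|\le\sqrt{L/\tau_i}$. Also $h_i/\sqrt{\tau_i}=\sqrt{\tau_{i+1}}-\sqrt{\tau_i}$. Summing (17) therefore gives

$$\|\omega_l^{-1}P_l\|\le1+\sqrt L+K\sqrt{5L}\,\rho^{1/2}\le2\sqrt L .$$

Hence $I+P_lP_l^\top\preceq(1+4L)\omega_l^2$. ∎

## F Proof of Lemma 5

Let $\bar z=\|Z_0\|+\max_l\|z_l\|$ and $Z_l^\circ=Z_0+\sum_{i<l}\omega_iz_i$. Then $\|\omega_l^{-1}Z_l^\circ\|\prec\bar z$. Introduce

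$$\Lambda=\Sigma^{-1},\qquad\hat P=\Lambda^{1/2}P,\qquad\hat Z=\Lambda^{1/2}(Z-Z^\circ),\qquad R=\Sigma^{1/2}J\Sigma^{1/2}=(\Lambda+\hat P\hat P^\top)^{-1}.$$

We have $h\|R\|=h\|H\|\le1/100$, $\|R^{1/2}\hat P\|\le1$ and $R\Lambda R\preceq R$. In these variables,

$$\hat P_+=(I+hR)\hat P+\Lambda^{1/2}J^{-1/2}N\bar P,$$

$$\hat Z_+=(I-hR)\hat Z+hR(\hat Z\hat P^\top+\hat P\hat Z^\top)R\hat P+\phi .$$

Here $\phi=-h\Sigma^{1/2}\psi'_P[Z^\circ]$. By (18) and (19), $\|\phi\|\prec\sqrt\tau\,\bar z$.

**A decomposition.** Starting from $\xi_0=Y_0=0$, define

$$\begin{aligned}\mathcal D&=\xi\Lambda+\Lambda\xi-Y\hat P^\top-\hat PY^\top,\\ \xi_+&=\xi-hR\mathcal DR,\\ Y_+&=(I-hR)Y+h^2R\mathcal DR^2\hat P+\tilde\phi,\end{aligned}\tag{28}$$

where $\tilde\phi=\phi-\xi_+\Lambda^{1/2}J^{-1/2}N\bar P$. The matrices $\xi_l$ are symmetric.

We claim that $\hat Z=\xi\hat P+Y$ at all times. If this holds now, then $\hat P\hat P^\top=R^{-1}-\Lambda$ gives

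$$\hat Z_+=\xi(I+hR)\hat P-hR\mathcal DR\hat P+(I-hR)Y+\phi=\xi_+\hat P_++Y_+ .$$

**A Lyapunov function.** Consider the linear system (28) with $\tilde\phi=0$. Put $a=\|R^{1/2}\mathcal DR^{1/2}\|_F$ and $v=\|R^{1/2}Y\|_F$. Note that

$$\|R^{1/2}(Y\hat P^\top+\hat PY^\top)R^{1/2}\|_F\le2v .$$

Expanding the squares, we find

$$\begin{aligned}\operatorname{tr}(\xi_+\Lambda\xi_+)&\le\operatorname{tr}(\xi\Lambda\xi)-h(a^2-2av)+0.01\,ha^2,\\ \|Y_+\|_F^2&\le\|Y\|_F^2-1.99\,hv^2+0.02\,hav+10^{-6}ha^2 .\end{aligned}$$

Since $0.98a^2-2.02av+1.99v^2\ge a^2/4$, the quantity $\operatorname{tr}(\xi\Lambda\xi)+\|Y\|_F^2$ decreases by at least $ha^2/4$ at each step.

Now consider the response to a single forcing term $\tilde\phi_i$. At all later times $l$,

$$\|\xi_l\Lambda^{1/2}\|_F\le\|\tilde\phi_i\|_F,\qquad\|Y_l\|_F\le\|\tilde\phi_i\|_F,\qquad a_l\le2\|\tilde\phi_i\|_F/\sqrt{h_i}.$$

Each increment of $\xi$ has norm at most $h\|R\|a\le a$. So $\|\xi_l\|\prec\|\tilde\phi_i\|/\sqrt{\tau_i}$. Because $\Lambda\omega_l^2=\Lambda+\tau_lI$, the quantity

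$$t_l=\tau_l^{-1/2}\big(\|\xi_l\Lambda^{1/2}\omega_l\|+\|Y_l\|\big)$$

is $\prec\|\tilde\phi_i\|/\sqrt{\tau_i}$ for this response.

**Superposition.** Return to the forced system. By (18), $\|\tilde\phi_i\|/\sqrt{\tau_i}\prec\bar z+\rho^{1/2}t_{i+1}$. Adding at most $K$ responses gives

$$\max_lt_l\prec\bar z+\rho^{1/2}\max_lt_l ,$$

so $\max_lt_l\prec\bar z$. Finally,

$$\omega^{-1}(Z-Z^\circ)=\omega^{-1}\Sigma^{1/2}\big(\xi\Lambda^{1/2}\omega\cdot\omega^{-1}P+Y\big),$$

and at time $l$ this has norm $\prec t_l$. ∎

## G Proof of Lemma 6

Let $w_l$ be the algorithm's signal path up to time $l$. If $w_l$ is admissible, then the algorithm's bulk is the bulk driven by $w_l$. In that case the bulk is regular, the next step is defined, and (16) applies.

Rewrite (10) as

$$P_+=P+h\Sigma\psi(P)+\omega e^P,\qquad Q_+=Q-h\Sigma\psi'_P[Q]+\omega e^Q,$$

and put $q_l=\|\omega_l^{-1}Q_l\|$. We prove three assertions by induction on $k$:

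- $w_k$ is admissible;
- $q_k\le\rho^{1/2}$;
- step $k$ has the form (17).

Assume them for all indices below $k$. Then Lemmas 4 and 5 apply up to time $k$. The exponents hidden below do not depend on $k$.

For $W_\pm=\pm(\bar P\bar Q^\top+\bar Q\bar P^\top)+\bar Q\bar Q^\top$, we have

$$I+(P\pm Q)(P\pm Q)^\top=J^{-1/2}(I+W_\pm)J^{-1/2}. \tag{29}$$

Thus $\psi(P\pm Q)=J^{1/2}(I+W_\pm)^{-1}(\bar P\pm\bar Q)$. If $\|\bar Q\|\le1/10$, expanding the inverse gives

$$\psi(P\pm Q)=\psi(P)\pm\psi'_P[Q]+J^{1/2}(E_1\bar P+E_2\bar Q),\qquad\|E_1\|\lesssim\|\bar Q\|^2,\quad\|E_2\|\lesssim\|\bar Q\| .$$

Also $\|\omega^{-1}h\Sigma J^{1/2}\|\le\gamma\sqrt L\le1$. So whenever $l\le k$, $w_l$ is admissible and $q_l\le\rho^{1/2}$,

$$\|e_l^Pb\|+\|e_l^Qb\|\prec\rho(\nu+\|w_l\|_b)+q_l^2\|\bar P_lb\|+q_l\|\omega_l^{-1}Q_lb\|. \tag{30}$$

**Step 1: the size of $Q$.** For $l<k$, (30) gives $\|e_l^Q\|\prec\rho$. Since $\|Q_0\|\prec\nu$, Lemma 5 gives $q_l\prec\rho$ for all $l\le k$. In particular $q_k\le\rho^{1/2}$.

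**Step 2: the size of $Q$ in one direction.** Fix a unit vector $b$. Put $\pi=\|\bar P_kb\|$ and $\chi=\max_{l\le k}\|\omega_l^{-1}Q_lb\|$. By (18) and Lemma 1,

$$\nu\prec\pi,\qquad \|\bar P_lb\|\prec\pi\quad(l\le k),\qquad \|w_k\|_b\prec\pi+\chi .$$

The matrices $Z_l=Q_lbb^\top$ satisfy the recursion of Lemma 5 with

$$z=e^Qbb^\top+\omega^{-1}h\Sigma\big(\psi'_P[Qbb^\top]-\psi'_P[Q]bb^\top\big).$$

By (19), the bracket is $J^{1/2}$ times a sum of four terms, each of norm at most $\|\bar Q\|\|\bar Pb\|$. With (30), this gives $\|z_l\|\prec\rho(\pi+\chi)$ for $l<k$.

Lemma 5 now gives $\chi\prec\nu+\rho(\pi+\chi)$, so $\chi\prec\pi$. We conclude that

$$\nu+\|w_k\|_b\prec\|\bar P_kb\|. \tag{31}$$

**Step 3: admissibility.** By (18), (29) and Step 1, for $l\le k$ and $Z\in\{A_l,B_l\}$,

$$\omega_l^2/(4L)\preceq I+ZZ^\top\preceq10L\,\omega_l^2. \tag{32}$$

This gives the first condition in (12). If $\tau_k\le2/\sigma_d$, it also gives $\|\Theta_k\|\lesssim L\kappa$, which implies the second.

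Otherwise, let $j$ be the first index with $\tau_j\ge1/\sigma_d$, and consider times from $j$ to $k$. Put

$$\hat A=\Sigma^{-1/2}A,\qquad\Psi_A=\Sigma^{1/2}\psi(A),\qquad\hat\Theta=\hat A\hat B^\top-\tau I,$$

with $\hat B$ and $\Psi_B$ defined in the same way. By (32), $\|\hat A\|\lesssim\sqrt{L\tau}$ and $\|\Psi_A\|^2\le4L/\tau$, and likewise for $B$. Equation (10) yields

$$\hat\Theta_+=\hat\Theta+h(\Psi_B\hat B^\top-I)+h(\hat A\Psi_A^\top-I)+\gamma^2\tau(\tau\Psi_B\Psi_A^\top-I)+E .$$

By the first part of (16), $\|E\|\lesssim\sqrt L\,\tau\|e\|\le\sqrt{\tau/\sigma_d}$.

Next,

$$\Psi_B\hat B^\top-I=-\Sigma^{1/2}(I+BB^\top)^{-1}\Sigma^{-1/2},\qquad \Psi_A^\top\hat A-I=-(I+A^\top A)^{-1}.$$

By (32), both have norm $\lesssim L/(\tau\sigma_d)$, and so does $\hat A\Psi_A^\top-I$. Hence, in

$$\tau\Psi_B\Psi_A^\top-I=-\Psi_B\Psi_A^\top\hat\Theta+(\Psi_B\Psi_A^\top\hat A\hat B^\top-I),$$

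the last bracket has norm $\lesssim L^2/(\tau\sigma_d)$. Using $\gamma L\le1/100$ and $\tau\ge1/\sigma_d$, we get

$$\|\hat\Theta_+\|\le(1+\gamma)\|\hat\Theta\|+O\big(\sqrt{\tau/\sigma_d}\big).$$

Since $\sqrt{\tau_+}=(1+\gamma)\sqrt\tau$, the quantity $\|\hat\Theta\|\sqrt{\sigma_d/\tau}$ grows by $O(1)$ per step. It is $O(L)$ at time $j$. Therefore

$$\|\Theta_k\|\le\sigma_1\|\hat\Theta_k\|\lesssim(L+K)\kappa r_k .$$

Since $L+K\lesssim\beta$, the path $w_k$ is admissible.

**Step 4: the error is multiplicative.** Now (30) holds for $l=k$. With Step 1 and (31), it gives $\|e_k^Pb\|\prec\rho\|\bar P_kb\|$ for every $b$. So

$$N_k=J_k^{1/2}\omega_ke_k^P\bar P_k^{-1}$$

satisfies $\|N_k\|\prec\rho$, and hence $\|N_k\|\le\rho^{1/2}$. This is (17) at step $k$, and the induction is complete. ∎

## H Proof of Lemma 7

Let $\mathcal P$ be the orthogonal projection onto $\mathbb T=\{X_1V_\star^\top+U_\star X_2^\top\}$. We first show that

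$$\|\mathcal P\mathcal E\mathcal P\|\le2\delta,\qquad\|\mathcal A^*\mathcal A\|\le2n. \tag{33}$$

In sensing, the first bound holds because elements of $\mathbb T$ have rank at most $2d$. The second follows from $\|\mathcal A(X)\|_2\le\sqrt2\|X\|_*$.

In completion, $\|\mathcal A^*\mathcal A\|\le1/p\le n$. Write $X\in\mathbb T$ with $U_\star^\top X_1=0$, and use any regular bulk. The two diagonal terms of $\langle\mathcal E(X),X\rangle$ are bounded by (15), and the cross term by (22). This gives

$$|\langle\mathcal E(X),X\rangle|\le\delta(\|X_1\|_F+\|X_2\|_F)^2\le2\delta\|X\|_F^2 .$$

Now let $X=UV^\top$, $E=X-M$ and $W=\mathcal A^*\mathcal A(E)$. The matrix $X$ has rank $d$ and $\|X^\dagger\|\le2/\sigma_d$, so the step is well defined. Let $\Pi_U$ and $\Pi_V$ be the projections onto the column spaces of $U$ and $V$. Multiplying out (2) gives

$$E_+=E-\eta'(\Pi_UW+W\Pi_V)+\eta'^2WX^\dagger W .$$

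Since $(I-\Pi_U)M=-(I-\Pi_U)E$, we have $\|\Pi_U-U_\star U_\star^\top\|\le\|E\|/\sigma_d$, and likewise for $V$. Also

$$E-\mathcal PE=(I-U_\star U_\star^\top)EX^\dagger E(I-V_\star V_\star^\top).$$

Define $\mathcal S(Z)=U_\star U_\star^\top Z+ZV_\star V_\star^\top$. This self-adjoint operator vanishes on $\mathbb T^\perp$ and has eigenvalues $1$ and $2$ on $\mathbb T$. The preceding estimates give

$$\big\|E_+-(\mathcal P-\eta'\mathcal S-\eta'\mathcal S\mathcal P\mathcal E\mathcal P)E\big\|_F\lesssim n^2\|E\|_F^2/\sigma_d .$$

By (33) and $\eta'\in[1/n,1/2]$,

$$\|E_+\|_F\le\big(1-\eta'+4\eta'\delta+O(n^{-16})\big)\|E\|_F\le(1-\eta'/2)\|E\|_F .$$

∎
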